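\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assu}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}{Remark}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\SD}{\mathrm{SD}_2}
\newcommand{\QR}{\mathrm{QR}}
\newcommand{\Avg}{\mathrm{AvgCons}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tgd}{T_{\mathrm{gd}}}
\newcommand{\Tpm}{T_{\mathrm{pm}}}
\newcommand{\Tcon}{T_{\mathrm{con}}}

\begin{document}
\title{Decentralized Multi-Task Representation Learning:\\ A Short Proof with Sample Complexity Linear in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
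Moothedath and Vaswani showed that a consensus-based alternating gradient descent and minimization algorithm recovers a rank-$r$ matrix $\Theta^\star\in\mathbb{R}^{d\times T}$ from Gaussian measurements of its columns, when the columns are spread over a network. We give a short, self-contained proof for the same algorithm. It rests on two observations: finitely many consensus rounds only reweight the tasks, and every noise term reduces to a Gaussian matrix times a diagonal matrix. The proof also improves the sample complexity from order $(d+T)r(r+\log(1/\epsilon))$ to order $(d+T)r\log(e/\epsilon)$, for fixed condition number and incoherence. Like the original proof, it needs order $\log T$ samples per task in each batch. The original statement omits this condition, and we show that the statement is false without a condition of this kind.
\end{abstract}

\section{Introduction}
When many regression tasks share a low-dimensional representation, each can be learned from far fewer samples than its dimension. Moothedath and Vaswani \cite{MV} proved that this remains possible when the tasks are held by nodes that communicate only with their neighbors. Their algorithm, Dec-MTRL, combines a spectral initialization, alternating gradient descent (GD) and minimization, and average consensus. Its analysis tracks several kinds of consensus error and relies on lemmas about the centralized problem and on the theory of the noisy power method. We ask: {\em how much of this is needed to prove that the algorithm works?}

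\subsection{Problem Setting and Notations}
\head{Problem setting}
Task $t\in[T]$ has $n$ samples $y_t=X_t\theta_t^\star$, where $X_t\in\mathbb{R}^{n\times d}$. The unknown matrix $\Theta^\star=[\theta_1^\star,\dots,\theta_T^\star]$ has rank $r$, and $U^\star\in\mathbb{R}^{d\times r}$ is an orthonormal basis of its column span. Its extreme nonzero singular values are $\sigma^\star_{\max}$ and $\sigma^\star_{\min}$, and $\kappa=\sigma^\star_{\max}/\sigma^\star_{\min}$. The sets $\cS_1,\dots,\cS_L$ partition $[T]$, and node $g$ holds the tasks in $\cS_g$. The assumptions are those of \cite{MV}.

\begin{assu}\label{a1}
For some $\mu\ge1$ and all $t$, $\|\theta_t^\star\|\le\mu\sqrt{r/T}\,\sigma^\star_{\max}$.
\end{assu}
\begin{assu}\label{a2}
All entries of all the $X_t$ are independent standard Gaussians.
\end{assu}
\begin{assu}\label{a3}
The network is undirected and connected. Its weight matrix $W$ is symmetric, doubly stochastic and supported on the edges and the diagonal, with $\gamma(W):=\|W-\mathbf{1}\mathbf{1}^\top/L\|<1$.
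\end{assu}

\head{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_i(\cdot)$ for the $i$-th largest singular value, and $[v_t]$ for the matrix with columns $v_1,\dots,v_T$. The letter $C$ denotes numerical constants that may change between uses. For a $d\times r$ matrix $Z$ of rank $r$, $\Pi_Z$ is the orthogonal projector onto its column span, and $\QR(Z)$ is the factor $Q$ in $Z=QR$, where $R$ is upper triangular with positive diagonal. Let $P=I-\Pi_{U^\star}$. The subspace distance between two such matrices is $\SD(Z,V)=\|\Pi_Z-\Pi_V\|$. Since the two spans have the same dimension,
\begin{equation}\label{sd}
\SD(Z,V)=\|(I-\Pi_V)\QR(Z)\|\le\|(I-\Pi_V)Z\|/\sigma_r(Z).
\end{equation}

\subsection{Contributions}
We prove the main theorem of \cite{MV} using four short lemmas. The only concentration results we quote are Hoeffding's inequality and the bound on the norm of a standard Gaussian matrix. There are three simplifications.
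\begin{enumerate}
\item {\em Consensus is a reweighting.} After the first step of the initialization, node 1 runs the exact power method on a fixed matrix. This removes the noisy power method and its error terms. A one-line bound replaces Wedin's theorem.
\item {\em One Gaussian bound controls all the noise.} It covers the least squares error, the gradient error and the initialization error. It replaces the separate Bernstein and epsilon-net arguments, including those that \cite{MV} imports from \cite{NV}.
\item {\em All nodes are compared with one noiseless step.} This step contracts whenever the subspace distance is at most $1/2$. An initial distance of $0.1$ then suffices, in place of order $1/(\sqrt r\kappa^2)$. This removes the $r^2$ term from the sample complexity.
\end{enumerate}

\section{Related Work}
\head{Multi-task representation learning}
Centralized alternating GD and minimization was analyzed by Collins et al.\ \cite{CHMS} and by Nayer and Vaswani \cite{NV}. The former allow a constant initial distance, but need order $r^2d/T+r^3\log T$ samples per task in each iteration. The simplest earlier analysis we know is Vaswani's \cite{V}. It covers the centralized case only, takes its initialization lemmas from \cite{NV}, and has the same $r^2$ term as \cite{MV}. The idea of multiplying the update by $P$, used in Eq.~\eqref{ideal}, comes from \cite{CHMS,V}. Rates linear in $r$ are known for other, centralized, estimators \cite{NSXY,DDF}.

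\head{Consensus-based algorithms}
From \cite{MV} we keep the idea of letting the disagreement between nodes grow geometrically, controlled by a perturbation bound for QR \cite{Stewart,Sun}. Kang and Moothedath \cite{KM} study a diffusion variant whose number of consensus rounds per iteration does not depend on $\epsilon$. Both papers analyze the initialization through the noisy power method \cite{HP}. Suleiman, Pesavento and Zoubir \cite{SPZ} viewed a decentralized power method as an exact one for a modified covariance matrix, in a setting where the nodes hold different coordinates. We use this viewpoint for nodes that hold different tasks.

\head{Stochastic subspace iterations}
Our noiseless step is the mean of Tang's Matrix Krasulina update \cite{Tang}. The use of a supermartingale to keep such an iteration in its basin appears there and in \cite{BDF}. The distributional identities and the Gaussian decoupling \cite{AG} used below are classical, as is the analysis of exact subspace iteration from a Gaussian start (see \cite{HMT}).

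\section{Decentralized Representation Learning}
We restate Dec-MTRL \cite[Algorithms 1--3]{MV}. The samples of each task are split into $2\Tgd+2$ batches of size $m=n/(2\Tgd+2)$. From now on $(X_t,y_t)$ is the batch in current use. In \cite{MV} the letter $n$ denotes both the total and the batch size. The step size and the normalizations refer to the batch size.

\subsection{Average Consensus}
Each node $g$ starts with an input $Z_g$. The nodes perform $\Tcon$ rounds of $Z_g\leftarrow\sum_jW_{gj}Z_j$ and multiply the result by $L$. Since $\|W^k-\mathbf{1}\mathbf{1}^\top/L\|=\gamma(W)^k$, the output at node $g$ is
\begin{equation}\label{cons}
\Avg_g(Z_j,\ j\in[L])=\sum_jw_{gj}Z_j,\qquad w_{gj}:=L(W^{\Tcon})_{gj},\qquad |w_{gj}-1|\le\omega:=L\gamma(W)^{\Tcon}.
\end{equation}
The weights $w_{gj}$ are the same in every call.

\subsection{Initialization}
\begin{enumerate}
\item Using the first batch, node $g$ obtains $\alpha^{(g)}=\Avg_g\big(\frac{9\kappa^2\mu^2}{mT}\sum_{t\in\cS_j}\|y_t\|^2,\ j\in[L]\big)$.
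\item Using the second batch, for $t\in\cS_g$ it forms $\bar y_t$ by zeroing the entries of $y_t$ whose square exceeds $\alpha^{(g)}$. Let $\Theta_0=[\frac1mX_t^\top\bar y_t]$, and let $(\Theta_0)_g$ be the submatrix held by node $g$.
\item All nodes set $U^{(g)}=\QR(\Omega)$, for one standard Gaussian $d\times r$ matrix $\Omega$ independent of the data.
\item The following power method step is repeated $\Tpm$ times, and the results are called $U_0^{(g)}$:
\begin{align*}
U^{(1)}&\leftarrow\QR\big(\Avg_1((\Theta_0)_j(\Theta_0)_j^\top U^{(j)},\ j\in[L])\big),\quad\text{and then}\\
U^{(g)}&\leftarrow\Avg_g(U^{(1)},0,\dots,0)\quad\text{for }g\ne1.
\end{align*}
\end{enumerate}

\subsection{Minimization over $B$ and Projected GD for $U$}
In iteration $k=1,\dots,\Tgd$, write $U^{(g)}=U^{(g)}_{k-1}$. Using a new batch, node $g$ computes
\[
b_t=(X_tU^{(g)})^\dagger y_t,\qquad\theta_t=U^{(g)}b_t,\qquad t\in\cS_g .
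\]
Using another new batch, it computes
\[
\widetilde U^{(g)}=U^{(g)}-\eta\,\Avg_g\Big(\sum_{t\in\cS_j}X_t^\top(X_t\theta_t-y_t)b_t^\top,\ j\in[L]\Big),\qquad U_k^{(g)}=\QR(\widetilde U^{(g)}).
\]
We call this a GDmin iteration. The final estimates are $U^{(g)}_{\Tgd}$ and the $\theta_t$ of the last iteration.

\section{Main Results and Discussion}
\subsection{Main Result}
\begin{theorem}\label{main}
There is a numerical constant $C_0$ with the following property. Let Assumptions \ref{a1}--\ref{a3} hold and let $0<\epsilon<1$. Run Dec-MTRL with $\eta=0.4/(m\sigma_{\max}^{\star2})$ and positive integers
\[
\Tgd\ge5\kappa^2\log(1/\epsilon),\qquad\Tpm\ge C_0\log(d\kappa),\qquad\Tcon\ge C_0\frac{\Tgd+\log(dL\kappa)}{\log(1/\gamma(W))}.
\]
Suppose that
\begin{equation}\label{samples}
mT\ge C_0\kappa^4\mu^2(d+T)r\qquad\text{and}\qquad m\ge C_0\log T.
\end{equation}
Then, with probability at least $1-1/d$,
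\begin{equation}\label{goal}
\SD(U^{(g)}_{\Tgd},U^\star)\le\epsilon\quad\text{and}\quad\|\theta_t-\theta_t^\star\|\le\epsilon\|\theta_t^\star\|\qquad\text{for all }g\in[L],\ t\in[T].
\end{equation}
\end{theorem}

\subsection{Comparison with the Original Guarantee}
Theorem 4.1 of \cite{MV} has the same conclusion and probability. It takes $\Tgd=C\kappa^2\log(1/\epsilon)$, $\Tpm=C\kappa^2\log(d\kappa)$, and $\Tcon$ of the order above, all of which Theorem \ref{main} allows. It assumes
\begin{equation}\label{old}
nT\ge C\kappa^6\mu^2(d+T)r\big(\kappa^2r+\log(1/\epsilon)\big).
\end{equation}
For this $\Tgd$ we have $n/m=2\Tgd+2\le C\kappa^2\log(e/\epsilon)$. So the first condition in Eq.~\eqref{samples} follows from Eq.~\eqref{old}, and even from
\[
nT\ge C\kappa^6\mu^2(d+T)r\log(e/\epsilon).
\]
Since the algorithm and its iteration counts can be left unchanged, its time and communication costs are also unchanged.

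\begin{remark}
The second condition in Eq.~\eqref{samples} is also used in \cite{MV}. The main theorem there is deduced from \cite[Theorem 4.3]{MV}, which assumes $m\ge C\max(\log d,\log T,r)$, but the main statement does not repeat this assumption. Proposition \ref{counter} shows that Eq.~\eqref{goal} can fail under Eq.~\eqref{old} alone. We therefore keep the $\log T$ part of the assumption, and make no claim for smaller batches.
\end{remark}

\subsection{Proving Theorem \ref{main}}
The hypotheses of Theorem \ref{main} are in force until the end of Section \ref{sec:init}. We may assume that $d\ge2$ and, by scaling, that $\sigma^\star_{\max}=1$. Put
\[
\nu=\mu\sqrt{r/T},\qquad\zeta=0.01/\kappa^2,\qquad p=\text{the least even integer}\ge\log(10dT).
\]
Then $\|\theta_t^\star\|\le\nu$ and $p\le5+2\log T+d/T\le5(d+T)$. None of the constants $C$ below depends on $C_0$. Taking $C_0$ large, we therefore have, for each of them,
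\begin{equation}\label{small}
C\nu\sqrt{(d+T)/m}\le\zeta,\qquad C(r+p)\le m,\qquad\omega\le\zeta\,8^{-\Tgd}/(100d).
\end{equation}

Call the estimates $U^{(1)},\dots,U^{(L)}$ {\em $(\delta,\rho)$-accurate} if they have rank $r$, the columns of $U^{(1)}$ are orthonormal, and
\[
\SD(U^{(g)},U^\star)\le\delta,\qquad\|U^{(g)}-U^{(1)}\|_F\le\rho\qquad\text{for all }g.
\]

\begin{theorem}[GDmin iterations]\label{gd}
Starting from any fixed $(0.1,2\omega\sqrt d)$-accurate estimates, Eq.~\eqref{goal} holds with probability at least $1-0.3/d$.
\end{theorem}

\begin{theorem}[Initialization]\label{init}
With probability at least $1-0.6/d$, the $U_0^{(g)}$ are $(0.1,2\omega\sqrt d)$-accurate.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
The two stages use independent batches. Condition on the initialization and combine the two theorems.
\end{proof}

\section{Proving Theorem \ref{gd}: GDmin Iterations}
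We bound the noise in one iteration, analyze that iteration deterministically, and then iterate.

\subsection{Gaussian Preliminaries}
For a random scalar, vector or matrix $Z$, let $|Z|_p=(\E\|Z\|^p)^{1/p}$. Bounding a maximum by a sum, and using Markov's inequality, gives
\begin{equation}\label{max}
\big|\max_{t\in[T]}\|Z_t\|\big|_p\le e\max_t|Z_t|_p,\qquad\Pr(\|Z\|>e|Z|_p)\le e^{-p}\le\frac{0.1}{dT}.
\end{equation}

\begin{fact}\label{gauss}
If the columns of an $a\times b$ matrix $G$ are independent centered Gaussian vectors with covariances $\preceq I$, then $|G|_p\le C\sqrt{a+b+p}$.
\end{fact}
For standard $G$, integrate the bound $\Pr(\|G\|\ge\sqrt a+\sqrt b+u)\le2e^{-u^2/C}$, valid for $u\ge0$ \cite[Corollary 7.3.3]{Ver}. In general, add independent centered Gaussian columns that complete each covariance to $I$. By Jensen's inequality this does not decrease $|G|_p$.

\begin{fact}\label{inv}
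If $G$ is a standard Gaussian $a\times r$ matrix, $a\ge r$, and $x$ is a fixed unit vector, then $\|x^\top G^\dagger\|$ has the law of $1/\chi_{a-r+1}$. Here $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb{R}^k$.
\end{fact}
By rotation invariance it suffices to consider the first row of $G^\dagger$. Its norm is the reciprocal of the distance from the first column of $G$ to the span of the others, which proves the fact. We also note that $\E\chi_k^{-p}=1/((k-2)(k-4)\cdots(k-p))$ for $k>p$, so that $|1/\chi_{m-r+1}|_p\le C/\sqrt m$.

\subsection{Bounding the Noise}
Consider one iteration, and write $\Pi_t=\Pi_{U^{(g)}}$ for $t\in\cS_g$. Define the least squares error and the gradient error by
\[
H=[\theta_t-\Pi_t\theta_t^\star],\qquad N=\big[(\tfrac1mX_t^\top X_t-I)(\theta_t-\theta_t^\star)\big],
\]
where $N$ uses the batch of the GD step. Let $\beta$ be the least number such that $\|\theta_t-\theta_t^\star\|\le\beta\|\theta_t^\star\|$ for all $t$.

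\begin{lemma}\label{noise}
For fixed $(\delta,\rho)$-accurate estimates, $|H|_p\le\zeta\delta$, $|\beta|_p\le2\delta$ and $|N|_p\le\zeta\delta$.
\end{lemma}
\begin{proof}
For $t\in\cS_g$ let $Q_t=\QR(U^{(g)})$ and $v_t=(I-\Pi_t)\theta_t^\star$, so $\|v_t\|\le\delta\|\theta_t^\star\|$. Column $t$ of $H$ is $Q_t(X_tQ_t)^\dagger X_tv_t$. Since $Q_t^\top v_t=0$, the vector $X_tv_t\sim\mathcal N(0,\|v_t\|^2I)$ is independent of the standard Gaussian matrix $X_tQ_t$. By Fact \ref{inv}, the two sides of
\begin{equation}\label{law}
(X_tQ_t)^\dagger X_tv_t\overset{\rm law}{=}\|v_t\|\,\xi_t/\chi^{(t)},\qquad\xi_t\sim\mathcal N(0,I_r)\text{ independent of }\chi^{(t)}\sim\chi_{m-r+1},
\end{equation}
have the same law in every direction, which proves this identity. The tasks are independent, so $H$ has the law of $[Q_t\xi_t]\,\mathrm{diag}(\|v_t\|/\chi^{(t)})$. Fact \ref{gauss} and Eqs.~\eqref{small} and \eqref{max} give
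\[
|H|_p\le C\delta\nu\sqrt{\frac{d+T}m}\le\zeta\delta,\qquad
|\beta|_p\le\delta+\delta\Big|\max_t\frac{\|\xi_t\|}{\chi^{(t)}}\Big|_p\le\delta+C\delta\sqrt{\frac{r+p}m}\le2\delta .
\]

For $N$, condition on the batch of the minimization step. The vectors $\Delta_t=\theta_t-\theta_t^\star$ are then fixed, with $\|\Delta_t\|\le\nu\beta$. Let $X_t'$ be independent copies of the $X_t$. The pair $(X_t\pm X_t')/\sqrt2$ has the same law as the pair $X_t,X_t'$. Hence $X_t^\top X_t-X_t'^\top X_t'$ has the same law as $X_t^\top X_t'+X_t'^\top X_t$. By Jensen's inequality and the triangle inequality,
\[
m|N|_p\le\big|[(X_t^\top X_t-X_t'^\top X_t')\Delta_t]\big|_p\le2\big|[X_t'^\top X_t\Delta_t]\big|_p .
\]
Given the $X_t$, the last matrix has independent columns with laws $\mathcal N(0,\|X_t\Delta_t\|^2I)$. By Fact \ref{gauss} and Eq.~\eqref{max},
\[
m|N|_p\le C\sqrt{d+T}\,\big|\max_t\|X_t\Delta_t\|\big|_p\le C\sqrt{(d+T)m}\,\nu\beta .
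\]
Remove the conditioning, and use $|\beta|_p\le2\delta$ and Eq.~\eqref{small}.
\end{proof}

\subsection{GD Step and Consensus for $U$}
We need a standard bound for QR \cite{Stewart,Sun}, whose proof we include.

\begin{lemma}\label{qr}
If $\sigma_r\ge3/4$ on the segment joining two $d\times r$ matrices $Z_0,Z_1$, then $\|\QR(Z_0)-\QR(Z_1)\|_F\le2\|Z_0-Z_1\|_F$.
\end{lemma}
\begin{proof}
Differentiating $Z=QR$ along the segment gives $\dot ZR^{-1}=\dot Q+Q\dot RR^{-1}$. So $\dot Q$ and $\dot ZR^{-1}$ have the same component orthogonal to the span of $Q$. The matrix $Q^\top\dot Q$ is skew-symmetric, and has the same strictly lower triangle as $Q^\top\dot ZR^{-1}$. Hence $\|\dot Q\|_F\le\sqrt2\|\dot ZR^{-1}\|_F\le2\|\dot Z\|_F$. Now integrate.
\end{proof}

\begin{lemma}\label{step}
Let the current estimates be $(\delta,\rho)$-accurate, with $\delta\le1/2$ and $\rho\ge2\omega\sqrt d$. If
\[
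s:=\|H\|+\|N\|+5\rho\sqrt d\le1/4,
\]
then the next estimates are $\big((1-0.3/\kappa^2)\delta+2s,\ 4\rho\big)$-accurate.
\end{lemma}
\begin{proof}
Write $U=U^{(1)}$ and $\Pi=UU^\top$. With no noise and exact consensus, the GD step would give
\[
Z=U+0.4(I-\Pi)\Theta^\star\Theta^{\star\top}U .
\]
Since $U^\top Z=I$, we have $\sigma_r(Z)\ge1$. Since $(I-P)/\kappa^2\preceq\Theta^\star\Theta^{\star\top}\preceq I$ and $\|PU\|\le1/2$, the eigenvalues of $U^\top\Theta^\star\Theta^{\star\top}U$ lie in $[0.75/\kappa^2,1]$. Using $P\Theta^\star=0$,
\begin{equation}\label{ideal}
\|PZ\|=\|PU(I-0.4\,U^\top\Theta^\star\Theta^{\star\top}U)\|\le(1-0.3/\kappa^2)\delta .
\end{equation}

We show that every $\widetilde U^{(g)}$ is within $s$ of $Z$. Let $\Theta=[\theta_t]$, $B=[b_t]$ and $A=\Theta-\Theta^\star+N$. Let $B^{(g)}$ be $B$ with the columns $t\in\cS_j$ multiplied by $w_{gj}$, for each $j$. By Eq.~\eqref{cons},
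\begin{equation}\label{update}
\widetilde U^{(g)}=U^{(g)}-0.4AB^{(g)\top}.
\end{equation}
For $t\in\cS_j$ we have $\|\Pi_t-\Pi\|=\|(I-\Pi_t)(U-U^{(j)})\|\le\rho$. As $\|\Theta^\star\|_F\le\sqrt d$, this gives
\begin{equation}\label{theta}
\|\Theta-\Pi\Theta^\star\|\le\|H\|+\rho\sqrt d .
\end{equation}
It follows that $\|A+(I-\Pi)\Theta^\star\|\le s$, that $\|A\|\le\delta+s\le1$, and that $\|\Theta\|\le5/4$. Since $\sigma_r(U^{(j)})\ge1-\rho\ge0.95$, we also have $\|B\|_F\le\|\Theta\|_F/0.95\le2\sqrt d$. For $t\in\cS_j$,
\[
w_{gj}b_t-U^\top\theta_t=(w_{gj}-1)b_t+U^\top(U-U^{(j)})b_t ,
\]
and so $\|B^{(g)}-U^\top\Theta\|_F\le(\omega+\rho)\|B\|_F\le4\rho\sqrt d$. With Eq.~\eqref{theta}, this gives $\|B^{(g)}-U^\top\Theta^\star\|\le s$. Therefore
\[
\|\widetilde U^{(g)}-Z\|\le\rho+0.4\|A\|\,\|B^{(g)}-U^\top\Theta^\star\|+0.4\|A+(I-\Pi)\Theta^\star\|\le\rho+0.8s\le s .
\]

Both claims now follow. By Eq.~\eqref{sd}, and since $\|PZ\|\le1/2$ and $s\le1/4$,
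\[
\SD(\widetilde U^{(g)},U^\star)\le\frac{\|PZ\|+s}{1-s}\le\|PZ\|+2s ,
\]
and Eq.~\eqref{ideal} gives the first claim. By Eq.~\eqref{update}, $\|\widetilde U^{(g)}-\widetilde U^{(1)}\|_F\le\rho+0.8\,\omega\|B\|_F\le2\rho$. The segment joining these two matrices stays within $s$ of $Z$, so Lemma \ref{qr} gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{gd}}
\begin{proof}
Write $K=\Tgd$, $\lambda=1-0.2/\kappa^2$ and $\rho_k=4^k\cdot2\omega\sqrt d$. Let $H_k,N_k,\beta_k$ belong to iteration $k$. Define
\[
\delta_0=0.1,\qquad\delta_k=(1-0.3/\kappa^2)\delta_{k-1}+2s_k,\qquad s_k=\|H_k\|+\|N_k\|+5\rho_{k-1}\sqrt d ,
\]
up to the first time $\tau\le K$ at which $\delta_\tau>1/2$. Set $\tau=\infty$ if there is no such time. Since $\delta_k\le1/2$ forces $s_k\le1/4$, Lemma \ref{step} shows by induction that the $U_k^{(g)}$ are $(\delta_k,\rho_k)$-accurate for $k<\tau$.

As $\delta_{k-1}\ge0.1\cdot2^{-(k-1)}$, the bound on $\omega$ in Eq.~\eqref{small} gives $5\rho_{k-1}\sqrt d\le\zeta\delta_{k-1}$. Condition on the first $k-1$ iterations. On the event $\{\tau\ge k\}$, Lemma \ref{noise} gives the conditional bounds
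\[
|\delta_k|_p\le(1-0.3/\kappa^2+6\zeta)\delta_{k-1}\le\lambda\delta_{k-1},\qquad|\beta_k|_p\le2\delta_{k-1}.
\]
In particular $\delta_{\min(k,\tau)}^p$ is a supermartingale. Iterating these bounds, and using $\lambda^K\le\epsilon$ and $\lambda\ge0.8$, we obtain
\[
|\delta_{\min(K,\tau)}|_p\le0.1,\qquad|\delta_K1_{\{\tau\ge K\}}|_p\le0.1\lambda^K\le\epsilon/10,\qquad|\beta_K1_{\{\tau\ge K\}}|_p\le0.2\lambda^{K-1}\le\epsilon/4 .
\]
By Eq.~\eqref{max}, each of the events $\{\tau\le K\}$, $\{\tau>K,\ \delta_K>\epsilon\}$ and $\{\tau>K,\ \beta_K>\epsilon\}$ has probability at most $0.1/d$. Outside them, Eq.~\eqref{goal} holds.
\end{proof}

\begin{remark}
No union bound over the iterations was used, so the failure probability does not grow as $\epsilon\to0$.
\end{remark}

\section{Proving Theorem \ref{init}: Initialization}\label{sec:init}
We show that $\Theta_0$ has a large spectral gap. The gap survives the reweighting by consensus, and the exact power method then converges quickly.

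\subsection{The Truncated Spectral Matrix}
\begin{lemma}\label{spec}
With probability at least $1-0.4/d$,
\[
\sigma_r(\Theta_0)\ge0.49/\kappa,\qquad\|P\Theta_0\|\le0.01/\kappa,\qquad\|\Theta_0\|\le C .
\]
\end{lemma}
\begin{proof}
Write $\theta_t^\star=\|\theta_t^\star\|u_t$ with $\|u_t\|=1$, and let $z_t=X_tu_t\sim\mathcal N(0,I_m)$. Then $y_t=\|\theta_t^\star\|z_t$. The variables $z_{ti}^21_{\{|z_{ti}|\le2\}}$ lie in $[0,4]$ and have mean greater than $0.7$. By Hoeffding's inequality, except with probability $2Te^{-m/200}\le0.2/d$,
\begin{equation}\label{hoef}
\frac1m\sum_{i=1}^mz_{ti}^21_{\{|z_{ti}|\le2\}}\ge\frac12\qquad\text{for all $t$, in both initialization batches.}
\end{equation}
On this event, since $w_{gj}\ge0.99$ and $\kappa^2\|\Theta^\star\|_F^2\ge r$,
\[
\alpha^{(g)}\ge0.99\cdot\frac{9\kappa^2\mu^2}{2T}\|\Theta^\star\|_F^2\ge4\nu^2 .
\]
So the truncation keeps every entry with $|z_{ti}|\le2$.

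In the second batch, let $\bar z_t$ be $z_t$ with the truncated entries zeroed. Then $X_t^\top\bar z_t=\|\bar z_t\|^2u_t+(I-u_tu_t^\top)X_t^\top\bar z_t$, and hence
\[
\Theta_0=\Theta^\star D+N_0,\qquad D=\mathrm{diag}(\|\bar z_t\|^2/m),\qquad N_0=\big[\tfrac1m(I-u_tu_t^\top)X_t^\top\bar y_t\big].
\]
The matrix $X_t(I-u_tu_t^\top)$ is independent of $z_t$. Given the first batch and the $z_t$, the columns of $N_0$ are therefore independent centered Gaussians with covariances $\preceq(\nu\|z_t\|/m)^2I$. Apply Fact \ref{gauss} and Eq.~\eqref{max}, first to the $z_t$ and then conditionally to $N_0$. Except with probability $0.2/d$,
\[
\max_t\|z_t\|\le C\sqrt m,\qquad\|N_0\|\le C\nu\sqrt{(d+T)/m}\le0.01/\kappa .
\]
With Eq.~\eqref{hoef} this gives $\frac12I\preceq D\preceq CI$. The lemma follows because $\sigma_r(\Theta^\star D)\ge0.5/\kappa$, $P\Theta^\star=0$ and $\|\Theta^\star D\|\le C$.
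\end{proof}

\subsection{Proof of Theorem \ref{init}}
\begin{proof}
Fix data for which the bounds of Lemma \ref{spec} hold. By Eq.~\eqref{cons}, each power method step ends with
\begin{equation}\label{scalar}
U^{(g)}=c_gU^{(1)},\qquad\text{where }c_1=1\text{ and }c_g=w_{g1}\text{ for }g\ne1 .
\end{equation}
Thus all nodes hold the same subspace, and $\|U^{(g)}-U^{(1)}\|_F\le\omega\sqrt r$. It remains to show that $\SD(U_0^{(1)},U^\star)\le0.1$.

Node 1 multiplies its estimate by $M_1$ in the first step and, by Eq.~\eqref{scalar}, by $M$ in all later steps, where
\[
M_1=\sum_jw_{1j}(\Theta_0)_j(\Theta_0)_j^\top,\qquad M=\sum_jw_{1j}c_j(\Theta_0)_j(\Theta_0)_j^\top .
\]
So $U_0^{(1)}=\QR(M^\ell M_1\Omega)$ with $\ell=\Tpm-1$. The lower bound on $\sigma_r(V^\top M_1\Omega)$ proved below ensures that all the iterates have rank $r$.

We have $M=YY^\top$, where $Y$ is $\Theta_0$ with its columns scaled by factors in $[0.99,1.01]$. By Lemma \ref{spec}, $\|PY\|\le\sigma_r(Y)/20$. Since $Y-PY$ has rank at most $r$, also $\sigma_{r+1}(Y)\le\sigma_r(Y)/20$. Let $V$, $V'$ and $\Sigma$ contain the top $r$ left singular vectors, right singular vectors and singular values of $Y$. Then
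\[
\SD(V,U^\star)=\|PYV'\Sigma^{-1}\|\le0.05 .
\]
Moreover, $V^\top M^\ell=\Sigma^{2\ell}V^\top$ and $\|(I-VV^\top)M^\ell\|=\sigma_{r+1}(Y)^{2\ell}$. Eq.~\eqref{sd} and the triangle inequality give
\begin{equation}\label{pm}
\SD(U_0^{(1)},U^\star)\le0.05+20^{-2\ell}\frac{\|M_1\Omega\|}{\sigma_r(V^\top M_1\Omega)}.
\end{equation}

A crude bound on the last ratio suffices. We have $\|M_1\|\le C$ and $M_1\succeq M/1.01$, so $\sigma_r(V^\top M_1)\ge\sigma_r(V^\top M_1V)\ge0.2/\kappa^2$. Let $Q=\QR(M_1V)$. Then $G=Q^\top\Omega$ is a standard Gaussian $r\times r$ matrix, and $\sigma_r(V^\top M_1\Omega)\ge0.2\,\sigma_r(G)/\kappa^2$. By Fact \ref{inv} and $\Pr(\chi_1\le x)\le x$, all rows of $G^{-1}$ have norm at most $10dr$, except with probability $0.1/d$. By Markov's inequality, $\|\Omega\|_F^2\le10d^2r$, except with probability $0.1/d$. The ratio is then at most $C\kappa^2d^4$. Since $\Tpm\ge C_0\log(d\kappa)$, the right side of Eq.~\eqref{pm} is at most $0.1$.
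\end{proof}

\section{Conclusions}
The guarantee for Dec-MTRL follows from the linearity of consensus, one Gaussian norm bound, and a comparison with a noiseless step. This argument gives a sample complexity linear in the rank, and with $L=1$ it also covers the centralized algorithm. It relies on rotation invariance and on sample splitting. We leave open whether an equally short proof exists (i) for sub-Gaussian designs, and (ii) when the samples are reused across iterations.

\appendices
\renewcommand\thetheorem{\Alph{section}.\arabic{theorem}}
\section{The Batch Size Must Grow with $T$}
This appendix is not used in the proof of Theorem \ref{main}. In the example below, for fixed $\epsilon$, Eq.~\eqref{old} holds for every $T\ge d$ once $m$ is a large enough constant. This is so whether $n$ in Eq.~\eqref{old} is read as the total or as the batch size. None of the iteration counts in \cite{MV} depends on $T$. Hence Eq.~\eqref{old} alone does not imply Eq.~\eqref{goal}.

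\begin{prop}\label{counter}
Let $L=r=1$, and let every $\theta_t^\star$ equal the same unit vector $u^\star$, so that $\kappa=1$ and $\eta=0.4/(mT)$. Fix $\mu\ge1$, $d\ge2$, $m\ge5$, $\Tpm$ and $\Tgd$. Then $\max_t\|\theta_t-\theta_t^\star\|\to\infty$ in probability as $T\to\infty$.
\end{prop}
\begin{proof}
With one node, consensus is exact. Condition on $\Omega$, which satisfies $P\Omega\ne0$ almost surely. We claim that each iterate $U_k^{(1)}$ converges in probability to a nonrandom unit vector that is not parallel to $u^\star$.

The threshold tends to $9\mu^2$. Given the threshold, the columns of $\Theta_0$ are i.i.d., with uniformly bounded fourth moments and with second moments continuous in the threshold. By Chebyshev's inequality, $\Theta_0\Theta_0^\top/T$ converges in probability. By rotational symmetry about $u^\star$, the limit is $aP+a'u^\star u^{\star\top}$ with $a,a'>0$. This proves the claim for $k=0$.

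Now condition on the current iterate $u$, and put $\sigma=\|Pu\|$. By Eq.~\eqref{law}, the $b_t$ are i.i.d.\ copies of $u^\top u^\star+\sigma\xi/\chi_m$, where $\xi\sim\mathcal N(0,1)$ is independent of $\chi_m$. Their fourth moments are bounded uniformly in $u$, and their second moment is $v=1-\sigma^2+\sigma^2/(m-2)\le1$. By Chebyshev's inequality,
\[
\widetilde U^{(1)}-\big((1-0.4v)u+0.4(u^\top u^\star)u^\star\big)\to0\quad\text{in probability}.
\]
The subtracted vector is continuous in $u$, and its image under $P$ has norm at least $0.6\sigma$. The claim follows by induction.

In the last iteration, $\sigma$ therefore has a positive limit, and $\|\theta_t-\theta_t^\star\|\ge|b_t-u^\top u^\star|$. The right sides are $\sigma$ times $T$ independent copies of the unbounded variable $|\xi|/\chi_m$, so their maximum tends to infinity.
\end{proof}
\end{document}
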